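\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{claim}{Claim}
\newcommand{\tensor}[1]{\bm{\mathcal{#1}}}
\newcommand{\X}{\tensor{X}}\newcommand{\Y}{\tensor{Y}}
\newcommand{\Z}{\tensor{Z}}\newcommand{\T}{\tensor{T}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\Q}{\mathbf{Q}}\newcommand{\F}{\mathbf{F}}\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}\newcommand{\eps}{\varepsilon}
\newcommand{\cls}{\mathcal{K}(\eps,s)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cp}[1]{[\![#1]\!]}

\title{SHARP LIMITS ON COMPRESSING\\ THE CORE CONSISTENCY OF A TENSOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
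\maketitle

\begin{abstract}
The core consistency diagnostic (CORCONDIA) is a standard tool for choosing the number of PARAFAC components, and it is tempting to compute it on a compressed tensor. Tsitsikas and Papalexakis proved that lossless compression of an exactly trilinear tensor preserves it. We show that under arbitrarily small noise, random compression cannot in general save a single number. Any randomized linear sketch that tells CORCONDIA $\ge 99$ from CORCONDIA $\le 0$ on $I\times J\times K$ tensors needs all $IJK$ measurements, even if the best PARAFAC model is unique and stable. The obstruction appears when one factor matrix is close to having a linear dependency. For small noise, we find the optimal compressed sizes, up to constants, in terms of the ratio $s$ between the noise and the least singular value of that matrix. Random compression to a cube needs side $\Theta(s^4)$, and Tucker compression needs side $\Theta(s^2)$. Finally, every curve of CORCONDIA values against the side of a cubic Tucker core occurs, although a core of size $R\times R\times R^2$ is reliable for $R$ components.
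\end{abstract}

\noindent\textbf{Index Terms:} Tensor decomposition, core consistency, CORCONDIA, compression, lower bounds

\section{Introduction}

Fitting a PARAFAC model \cite{harshman} requires choosing its number of components. A common way to choose is the Core Consistency Diagnostic \cite{brokiers}, which accepts a model whose score is near 100 and rejects one whose score is near zero or negative. For large data, one would like to make this decision from a small compressed tensor.

Much is known about what compression retains. Tucker compression has long been used to accelerate PARAFAC \cite{broandersson}, and it leaves the condition number of an exact decomposition unchanged \cite{dewaele}. Random compression retains identifiability \cite{paracomp,ibrahim} and approximately solves the associated least squares problems \cite{iwen}. For CORCONDIA, the only guarantees we know are those of Tsitsikas and Papalexakis \cite{source}. They prove that it is preserved when the tensor has an exact PARAFAC decomposition and the row spaces of the compression matrices contain its fibers, as happens for an exact Tucker compression. They also observe on real data that lossy compression often works, with Tucker compression ahead of random compression.

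This raises the question of how far their guarantees extend to lossy compression of noisy tensors. We answer it for small noise. Our contributions are the following.
\begin{itemize}
\item \textbf{An exact lower bound.} No randomized linear map with fewer than $IJK$ outputs, followed by any computation, reliably tells a high CORCONDIA from a low one. This remains true for tensors arbitrarily close to an exact and uniquely decomposable one (Claim~\ref{c:main}).
\item \textbf{Optimal sizes.} If the noise is at most $s$ times the least singular value of the third factor matrix, the optimal sketch has $\Theta(s^4)$ entries. The optimal random modewise compression has size $\Theta(s^4)\times\Theta(s^4)\times\Theta(s^2)$, and the Orthonormal scheme of \cite{source} attains it. These sizes are capped by the original ones (Claims~\ref{c:sizes} and~\ref{c:upper}).
\item \textbf{Tucker compression.} Cubic cores need side $\Theta(s^2)$, and without a bound on $s$ their CORCONDIA can follow any prescribed curve. Cores of size $R\times R\times R^2$ work for every $s$ (Claims~\ref{c:tucker} and~\ref{c:curve}).
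\end{itemize}

\section{Problem Formulation}

\subsection{Notation \& Definitions}

All tensors are real and have three modes. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, $\times_n$ for the $n$-mode product, $\circ$ for the outer product, and $\sigma_r$ for the $r$-th largest singular value. A \emph{frame} is a matrix with orthonormal columns.

\textbf{Contraction:} For $\X\in\mathbb R^{I\times J\times K}$ and $\bH\in\mathbb R^{I\times J}$, the vector $\X[\bH]\in\mathbb R^K$ has entries $\ip{\X(:,:,k)}{\bH}$.

\textbf{Sketch:} A sketch of size $k$ is a random linear map $\Phi:\mathbb R^{I\times J\times K}\to\mathbb R^k$, drawn independently of the input, together with a decoder. The decoder sees $\Phi$ and $\Phi\X$ and has unlimited computing power. The sketch is \emph{modewise}, of size $L\times M\times N$, if $\Phi\X=\X\times_1\U\times_2\V\times_3\W$ for matrices with $L$, $M$ and $N$ rows. The \emph{Gaussian} and \emph{Orthonormal} schemes of \cite{source} use independent matrices with i.i.d.\ normal entries and with uniformly random orthonormal rows, respectively.

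\subsection{Tensor Decompositions}

Fix $R\ge3$. A \emph{model} is a triple $(\A,\B,\C)$ of matrices with $R$ columns, where the columns of $\A$ and $\B$ have unit length. Its tensor is $\cp{\A,\B,\C}=\sum_r \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$. A \emph{relabeling} permutes the terms and changes signs without changing the terms themselves. A \emph{best model} of $\X$ minimizes $\|\X-\cp{\A,\B,\C}\|$.

A \emph{Tucker compression} of size $L\times M\times N$ is the core $\X\times_1\U\times_2\V\times_3\W$ of a least squares TUCKER3 approximation, with $\U^T,\V^T,\W^T$ frames. These matrices depend on $\X$, so it is not a sketch.

\subsection{Core Consistency Diagnostic}

Let $(\A,\B,\C)$ be the best model of $\X$ and let $\tensor I$ be the superdiagonal $R\times R\times R$ tensor of ones. Put
\[
\tensor G=\X\times_1\A^+\times_2\B^+\times_3\C^+,\qquad \Delta(\X)=\|\tensor G-\tensor I\|.
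\]
The CORCONDIA of $\X$ is $100(1-\Delta(\X)^2/R)$. A compressed tensor is scored with its own best model.

We call $\X$ \emph{high} if its CORCONDIA is at least 99, that is, $\Delta\le\sqrt R/10$. We call it \emph{low} if its CORCONDIA is at most 0, that is, $\Delta\ge\sqrt R$. A sketch \emph{decides} a class with probability $p$ if it labels each high or low member correctly with probability at least $p$. An estimate of $\Delta$ is \emph{$\delta$-accurate} if its error is at most $\delta(1+\Delta)$. For $\delta\le0.1$, comparing such an estimate with $\sqrt R/2$ gives the correct label.

If the factor matrices have full column rank and $\tensor E$ is the residual, then
\begin{equation}\label{e:res}
\tensor G-\tensor I=\tensor E\times_1\A^+\times_2\B^+\times_3\C^+ .
\end{equation}
So a model with a very small residual scores about 100 unless a factor matrix is nearly rank deficient. We study the mildest such case, a single linear dependency in a single mode. Dependent loadings are familiar in chemical data \cite{paralind}.

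\textbf{The signal:} Fix \emph{any} tensor $\tensor S=\cp{\A_*,\B_*,\C_*}\in\mathbb R^{R\times R\times(R-1)}$ such that $\A_*$ and $\B_*$ are invertible, $\C_*$ has rank $R-1$, and every two columns of $\C_*$ are independent. A \emph{copy} is a tensor $\tensor S\times_1\Q_1\times_2\Q_2\times_3\Q_3$ with $\Q_1,\Q_2,\Q_3$ frames.

\textbf{The class:} Let $I,J\ge R$, $K\ge R+1$, $\eps>0$ and $s\ge1$. The class $\cls$ consists of the $I\times J\times K$ tensors that lie within distance $\eps$ of a copy and whose best model satisfies $\sigma_R(\C)\ge\eps/s$.

\textbf{Constants:} The letters $c$ and $\kappa$ denote small and large positive constants, which may change between uses. They and the constants in $O(\cdot)$ depend only on $\tensor S$, and on $\delta$ in claims that have this parameter. In particular, they do not depend on $I,J,K,\eps,s$. We assume throughout that the noise is small:
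\begin{equation}\label{e:small}
\eps s^2\le c .
\end{equation}

\section{Proposed Analysis}

\subsection{CORCONDIA as a Regression Coefficient}

We first check that fitting is well posed. The next claim is standard: it combines the eigenvector method of \cite{harshman,leurgans} with a tubular neighborhood argument, and \cite{evert} gives explicit radii for existence. We include a proof because we need constants independent of the dimensions.

\begin{claim}\label{c:posed}
There is a constant $\rho>0$ such that, for every copy $\T$:
(i) two models whose tensors $\Y,\Y'$ lie within $\rho$ of $\T$ differ by $O(\|\Y-\Y'\|)$ after relabeling;
(ii) every $\X$ within $\rho/2$ of $\T$ has a best model, which up to relabeling is unique and continuous in $\X$.
\end{claim}

\begin{proof}
The two models and the model $(\A_0,\B_0,\C_0)$ of $\T$ have $3R$ columns per mode in total. For (i), we may therefore use isometries to fix the size $3R\times3R\times3R$ and the copy $\T$. Choose $p,q$ so that $\C_0^Tp$ has no zero entry and the ratios $(\C_0^Tq)_r/(\C_0^Tp)_r$ are distinct. For $\Y$ near $\T$, put $\M_p=\Y\times_3p^T$ and $\mathbf N_p=\A_0^T\M_p\B_0$, and likewise for $q$. Then $\mathbf N_q\mathbf N_p^{-1}$ has simple real eigenvalues and smoothly varying eigenvectors.

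If $\Y=\cp{\A,\B,\C}$, these eigenvectors are the columns of $\A_0^T\A$, and $\M_p\B_0\mathbf N_p^{-1}$ maps them to the columns of $\A$. The transposed matrices give $\B$, matched by eigenvalue, and linear least squares gives $\C$. We obtain a smooth map $\psi$ on a ball around $\T$ that returns the model of each tensor of rank at most $R$ in the ball. This proves (i).

The map $\Y\mapsto\cp{\psi(\Y)}$ is a local smooth retraction onto these tensors, so they form an embedded manifold near $\T$. The tubular neighborhood theorem gives uniqueness of the best model in this fixed size. In any other size, a minimizing sequence can be taken within $\rho$ of $\T$. Its models are bounded by (i), so a best model exists. Given two best models, project $\X$ in each mode onto the span of their columns and those of $\T$. Both remain best, and the fixed-size case shows that they agree. Continuity follows from uniqueness and boundedness.
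\end{proof}

Projection also shows that embedding $\X$ isometrically in each mode, for example by padding with zeros, just embeds its best model. It does not change $\Delta$ or $\sigma_R(\C)$.

Call $\T=\cp{\A_0,\B_0,\C_0}$ a \emph{reference} if it lies within $\rho/4$ of a copy and $\C_0$ has rank $R-1$. After shrinking $\rho$, the numbers $\sigma_R(\A_0)$, $\sigma_R(\B_0)$ and $\sigma_{R-1}(\C_0)$ are at least $c$. To a reference we attach:
\begin{itemize}
\item a unit null vector $w$ of $\C_0$, and the orthogonal projector $\bP$ onto $\operatorname{col}(\C_0)^\perp$;
\item the space $\mathbb D$ spanned by the matrices $\mathbf a_r\mathbf b_r^T$ of the reference, and the matrix $\bH_0\in\mathbb D$ with $\ip{\bH_0}{\mathbf a_r\mathbf b_r^T}=w_r$ for all $r$;
\item the projections $\bH_1,\dots,\bH_{R^2}$ onto $\mathbb D^\perp$ of the matrices $(\A_0^+)^Te_pe_q^T\B_0^+$, $1\le p,q\le R$, with $\bH_1$ belonging to $(p,q)=(1,2)$.
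\end{itemize}
Each $\bH_j$ has the form $\A_0\Gamma_j\B_0^T$, where $\Gamma_j$ is a smooth function of $\A_0^T\A_0$, $\B_0^T\B_0$ and $w$. We have $\T[\bH_j]=0$ for all $j\ge0$, and $\bP\T[\bH]=0$ for all $\bH$. For a tensor $\X$, define
\[
x_j=\bP\X[\bH_j]\quad(j\ge0),\qquad y=x_0,\qquad
\beta_j=\frac{\ip{x_j}{y}}{\|y\|^2}\quad(j\ge1).
\]
These quantities involve only the noise $\X-\T$.

\begin{claim}\label{c:reg}
Let $\X$ lie within $\eps$ of a reference and have best model $(\A,\B,\C)$. Then $\sigma_R(\C)=\|y\|+O(\eps^2)$. If $\sigma_R(\C)$ or $\|y\|$ is at least $\eps/s$, then
\[
\Delta(\X)=\|\beta\|+O(\eps s^2).
\]
\end{claim}

\begin{proof}
By Claim~\ref{c:posed}, $(\A,\B,\C)=(\A_0,\B_0,\C_0)+O(\eps)$ after relabeling. Put $\sigma=\sigma_R(\C)=O(\eps)$, and take unit singular vectors with $\C w'=\sigma u$ and $\C^Tu=\sigma w'$. Both $\C_0w'$ and $\C_0^Tu$ are $O(\eps)$. Hence, with a suitable sign, $w'=w+O(\eps)$ and $u=\bP u+O(\eps)$.

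Build $\bH_j'$ from $\A,\B,w'$ as above, so that $\bH_j'=\bH_j+O(\eps)$. The vectors $z_j=\X[\bH_j']$ satisfy
\[
z_j=O(\eps),\qquad \bP z_j=\bP(\X-\T)[\bH_j']=x_j+O(\eps^2).
\]
The normal equations for $\C$ say that $\tensor E[\mathbf a_r\mathbf b_r^T]=0$ for the columns of $\A$ and $\B$. Therefore $z_0=\C w'=\sigma u$. It follows that $\sigma u=\bP z_0+O(\eps^2)=y+O(\eps^2)$, which is the first assertion.

The same equations show that $z_1,\dots,z_{R^2}$ are the mode-3 fibers of $\tensor E\times_1\A^+\times_2\B^+$. Under the second hypothesis $\sigma>0$, and $\C^+=w'u^T/\sigma+O(1)$. By \eqref{e:res}, the fibers of $\tensor G-\tensor I$ are
\[
\C^+z_j=w'\,\frac{\ip{z_j}{\sigma u}}{\sigma^2}+O(\eps)
=w'\,\frac{\ip{x_j}{y}+O(\eps^3)}{\|y\|^2(1+O(\eps s))}+O(\eps),
\]
where we used $\bP y=y$. Since $\|y\|\ge\eps/(2s)$ and $\beta_j=O(s)$, this equals $w'\beta_j+O(\eps s^2)$.
\end{proof}

Two matrices will let us control $\beta$. Let $\F_0=\bH_0/\|\bH_0\|^2$. Let $\F_1$ be the positive multiple of $\bH_1$ for which the vector $\mu=(\ip{\bH_j}{\F_1})_{j\ge1}$ has unit length. We have $\|\bH_0\|\ge\max_r|w_r|$, so $\|\F_0\|\le\sqrt R$. The matrix $(\A_0^+)^Te_1e_2^T\B_0^+$ already lies in $\mathbb D^\perp$, so $\|\bH_1\|\ge\ip{\bH_1}{\mathbf a_1\mathbf b_2^T}=1$ and $\|\F_1\|\le1$. For $p,q$ in the range of $\bP$,
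\begin{equation}\label{e:pq}
\X=\T+\F_0\circ p+\F_1\circ q\quad\text{has}\quad y=p,\quad x_j=\mu_jq,\quad \|\beta\|=\frac{|\ip pq|}{\|p\|^2}.
\end{equation}
If $\|q\|$ is of order $\eps$ and $\|p\|$ of order $\eps/s$, moving $p$ by order $\eps/s^2$ along $q$ turns a high tensor into a low one. Our lower bound hides this move in the kernel of the sketch.

\subsection{Lower Bounds for All Sketches}

Put $D=IJK$. Draw independent uniform frames $\Q_1\in\mathbb R^{I\times R}$, $\Q_2\in\mathbb R^{J\times R}$ and $[\Q_3,u,v]\in\mathbb R^{K\times(R+1)}$. Use the resulting copy $\T$ as the reference. The direction of the move is
\[
\nu=\F_0\circ u/\|\F_0\|=(\Q_1\F_*\Q_2^T)\circ u,
\]
where $\F_*$ is a fixed $R\times R$ matrix of unit norm. We need $\nu$ to have a component in every given subspace, even a line.

\begin{claim}\label{c:anti}
For every $\delta>0$ there is $c>0$ such that every orthogonal projector $\Pi$ of rank $d\ge1$ on $\mathbb R^{I\times J\times K}$ satisfies $\Pr(\|\Pi\nu\|^2<c\,d/D)\le\delta$.
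\end{claim}

\begin{proof}
Let $g\in\mathbb R^n$ be standard Gaussian and let $\M$ be a linear map with $\|\M\|=1$. For $\lambda>0$, Markov's inequality gives
\[
\Pr(\|\M g\|^2<\lambda)\le e\,\mathbb E\,e^{-\|\M g\|^2/\lambda}
=e\prod_i\bigl(1+2\sigma_i(\M)^2/\lambda\bigr)^{-1/2}\le e\sqrt{\lambda/2}.
\]
Also $\Pr(\|g\|^2>8n/\delta)\le\delta/8$. So for any linear map $\M$, a uniform unit vector $a$ satisfies $\|\M a\|^2\ge c\|\M\|^2/n$ with probability at least $1-\delta/4$. Apply this in each mode in turn, starting from $\|\Pi\|^2=d$. With probability at least $1-3\delta/4$, the first columns $a,b$ of $\Q_1,\Q_2$ satisfy $\|\Pi(a\circ b\circ u)\|^2\ge c\,d/D$.

On this event, the map $\bH\mapsto\Pi((\Q_1\bH\Q_2^T)\circ u)$ on $R\times R$ matrices has squared operator norm at least $c\,d/D$. Let $\bH_*$ be a top unit right singular vector. Replace $\Q_i$ by $\Q_i\mathbf O_i$ for $i=1,2$, with $\mathbf O_i$ independent and uniform in $SO(R)$. This does not change the law of $\nu$, and now
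\[
\|\Pi\nu\|^2\ge (c\,d/D)\,\ip{\bH_*}{\mathbf O_1\F_*\mathbf O_2^T}^2 .
\]
For $R\ge3$ the group $SO(R)$ spans all $R\times R$ matrices. The last inner product is therefore a nonzero analytic function on the connected manifold $SO(R)^2$, and it vanishes with probability zero. By compactness of the unit sphere of matrices $\bH_*$, its absolute value is at least $c$ with probability at least $1-\delta/4$, uniformly in $\bH_*$.
\end{proof}

\begin{claim}[Main result]\label{c:main}
Let $0<\delta<1/2$. A sketch that decides $\cls$ with probability $1/2+\delta$ has size
\begin{equation}\label{e:main}
k\ \ge\ D-\kappa\left(\frac{D^2}{s^4}+\frac{DK}{s^2}\right).
\end{equation}
In particular, if $s^2\ge\kappa DK$ for a sufficiently large $\kappa$, then $k\ge IJK$, however small $\eps$ is.
\end{claim}

\begin{proof}
We may assume that $k<D$ and that $s$ exceeds a large constant, since otherwise \eqref{e:main} is trivial. For a small $\gamma>0$, set
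\[
\eta=\frac{4\eps}{s},\qquad \xi=\frac{16\sqrt R\,\eta^2}{\eps},\qquad
\tau=\gamma\min\Bigl\{\frac{\eps}{\sqrt D},\frac{\eta}{\sqrt K}\Bigr\}.
\]
Draw the frames as above. Given them, let $\tensor N$ be standard Gaussian on the hyperplane $\nu^\perp$. For $b\in\{0,1\}$, define
\[
\X_b=\T+\F_0\circ(\eta v+b\xi u)+\tfrac{\eps}{2}\,\F_1\circ u+\tau\tensor N .
\]

\emph{The two tensors have different labels.} Put $g_j=\bP\tensor N[\bH_j]$. Then $\mathbb E\|g_j\|^2=O(K)$ and $\mathbb E\|\tensor N\|^2\le D$. With probability at least $1-\delta/2$, we have $\tau\|\tensor N\|=O(\gamma\eps)$ and $\tau\|g_j\|=O(\gamma\eta)$ for all $j\ge0$, with constants independent of $\gamma$. Work on this event. As in \eqref{e:pq},
\[
y=\eta v+b\xi u+\tau g_0,\qquad x_j=\tfrac{\eps}{2}\mu_ju+\tau g_j\quad(j\ge1).
\]
Since $\xi=O(\eta/s)$, a small $\gamma$ gives $\|\X_b-\T\|\le\eps$ and $\eta/2\le\|y\|\le2\eta$. By Claim~\ref{c:reg}, $\X_b\in\cls$. Because $\tensor N\perp\nu$, we have $\ip{u}{g_0}=0$ exactly. Hence $\ip uy=b\xi$, and
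\[
\beta=\frac{b\,\eps\xi}{2\|y\|^2}\,\mu+O(\gamma).
\]
The first term vanishes for $b=0$ and has norm at least $2\sqrt R$ for $b=1$. Fix $\gamma$ to be a small enough constant. Then Claim~\ref{c:reg} and \eqref{e:small} show that $\X_0$ is high and $\X_1$ is low. Allowing for the excluded event, the probabilities that the decoder answers ``high'' on $\X_0$ and on $\X_1$ differ by at least $\delta$.

\emph{The two sketches have similar laws.} Condition on $\Phi$, and let $\Pi$ project onto its kernel, which has dimension at least $D-k$. By Claim~\ref{c:anti}, with probability at least $1-\delta/2$ the frames satisfy $\|\Pi\nu\|^2\ge c(D-k)/D$. Condition on such frames and put $z=\Pi\nu/\|\Pi\nu\|^2$. Then
\[
\Phi z=0,\qquad \nu-z\perp\nu,\qquad \|\nu-z\|\le\|z\|=1/\|\Pi\nu\| .
\]
Thus $\X_1=\X_0+\xi\|\F_0\|\nu$ has the same sketch as $\X_0+\xi\|\F_0\|(\nu-z)$. The latter is a translate of $\X_0$ within the affine hyperplane on which $\X_0$ is Gaussian with covariance $\tau^2\Id$. Translating such a Gaussian by a vector of length $\ell$ moves it by at most $\ell/\tau$ in total variation. Averaging over the frames and $\Phi$, we get
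\[
\delta\le\frac\delta2+O\left(\frac{\xi}{\tau}\sqrt{\frac{D}{D-k}}\right).
\]
So $D-k=O(D\xi^2/\tau^2)$. Since $\xi^2/\tau^2=O(D/s^4+K/s^2)$, this is \eqref{e:main}. When $s^2/(DK)$ is large, the subtracted term is less than one, and $k$ is an integer.
\end{proof}

Choosing $\gamma$ smaller and $\xi$ larger by constant factors makes $\Delta(\X_0)$ as small, and $\Delta(\X_1)$ as large, as we like. The thresholds 99 and 0 are therefore inessential. So is our normalization of the columns, since giving $\mathbf a_r,\mathbf b_r,\mathbf c_r$ equal lengths changes $\Delta$ by a bounded factor.

\begin{claim}\label{c:sizes}
Let $s\ge\kappa$, and let a sketch decide $\cls$ with probability $2/3$. If $I=J=K=n$, its size is at least $c\min\{s^4,n^3\}$. If it is modewise, then for any $I,J,K$,
\[
L\ge c\min\{s^4,I\},\qquad M\ge c\min\{s^4,J\},\qquad N\ge c\min\{s^2,K\}.
\]
\end{claim}

\begin{proof}
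Restrict the sketch to tensors supported on a block of size $I'\times J'\times K'$, with $I',J'\ge R$ and $K'\ge R+1$. If $I'J'K'\le cs^4$ and $K'\le cs^2$, then \eqref{e:main} says that the restricted sketch needs at least $I'J'K'/2$ outputs. A cube of side $\min\{n,\lfloor cs^{4/3}\rfloor\}$ gives the first bound.

On a block of size $I'\times R\times(R+1)$, a modewise sketch has rank at most $LR(R+1)$. Taking $I'=\min\{I,\lfloor cs^4\rfloor\}$ gives $L\ge I'/2$, and the same argument applies to $M$. On a block of size $R\times R\times K'$, the rank is at most $R^2N$. Taking $K'=\min\{K,\lfloor cs^2\rfloor\}$ gives $N\ge K'/2$.
\end{proof}

\subsection{Matching Upper Bounds}

\begin{claim}\label{c:upper}
For every $\delta>0$ there is a constant $t$ such that, for each $\X\in\cls$, each of the following holds with probability at least $0.9$.
\begin{itemize}
\item[(a)] If $\X'$ is a Gaussian or Orthonormal compression with $L,M\ge ts^4$ and $N\ge ts^2$, then $\Delta(\X')$ is $\delta$-accurate. Any mode may instead be left uncompressed.
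\item[(b)] A sketch of size $2\lceil t^2s^4\rceil$ yields a $\delta$-accurate estimate of $\Delta(\X)$.
\end{itemize}
\end{claim}

\begin{proof}
The implied constants below do not depend on $t$. Rescaling a tensor does not change $\Delta$, so scale $\U$ to have $\mathbb E\,\U^T\U=\Id$, and likewise $\V$ and $\W$. For a unit vector $a$, the variable $\|\U a\|^2$ is a scaled chi-square or beta variable with variance at most $2/L$. Polarizing and summing over entries gives the usual matrix product bound (cf.\ \cite{sarlos}),
\begin{equation}\label{e:amm}
\mathbb E\|\M_1(\U^T\U-\Id)\M_2\|^2\le2\|\M_1\|^2\|\M_2\|^2/L .
\end{equation}
For an uncompressed mode, the left side is zero.

(a) Write $\X=\T+\Z$, with $\T$ a copy and $\|\Z\|\le\eps$. By Claim~\ref{c:reg}, $\|y\|\ge\eps/(2s)$. Let $\T',\Z'$ be the compressions of $\T,\Z$. Put $\theta=(ts^4)^{-1/2}$ and $\phi=(ts^2)^{-1/2}$. By \eqref{e:amm} and Markov's inequality, the following hold together with probability at least $0.95$:
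\begin{enumerate}
\item $\|\Z'\|=O(\eps)$;
\item the Gram matrices of $\U\Q_1$ and $\V\Q_2$ are $\Id+O(\theta)$;
\item $\ip{\W a}{\W b}=\ip ab+O(\phi\|a\|\|b\|)$ on the span of $\operatorname{col}(\C_0)$ and $x_0,\dots,x_{R^2}$;
\item $\Z'[\U\bH_j\V^T]=\W\Z[\bH_j]+O(\theta\eps)$ for all $j\ge0$.
\end{enumerate}
For the last item, the left side is $\W\Z[\U^T\U\bH_j\V^T\V]$. Write $\bH_j$ as a sum of $R$ rank-one matrices, and use \eqref{e:amm} and independence to replace $\U^T\U$ and $\V^T\V$ by $\Id$ one at a time.

By items 2 and 3, $\T'$ is within $O(\phi)$ of a copy, so it is a reference when $t$ is large. We mark its associated objects with primes. Since $\W$ is injective on $\operatorname{col}(\C_0)$, the null vector changes only through the normalization of $\U\A_0$ and $\V\B_0$. Hence $w'=w+O(\theta)$. The smoothness of $\Gamma_j$ gives $\bH_j'=\U\bH_j\V^T+O(\theta)$. Items 1 and 4, together with $\bP'\W\C_0=0$, now give
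\[
x_j'=\bP'\Z'[\bH_j']=\bP'\W x_j+O(\theta\eps).
\]
As $x_j\perp\operatorname{col}(\C_0)$, item 3 gives $\bP'\W x_j=\W x_j+O(\phi\|x_j\|)$. Therefore, for all $j\ge0$,
\[
\ip{x_j'}{y'}-\ip{x_j}{y}=O(\phi\eps\|y\|+\theta\eps^2)=O(t^{-1/2}\|y\|^2).
\]
So $\beta'=\beta+O(t^{-1/2}(1+\|\beta\|))$. Apply Claim~\ref{c:reg} to $\X$, and to $\X'$ with parameters $O(\eps)$ and $O(s)$. Taking $t$ large proves (a).

(b) Form a Gaussian compression $\X'$ with $L=M=\lceil ts^4\rceil$ and $N=\lceil ts^2\rceil$. These may exceed $I,J,K$. Store only $\Phi_1\X'$ and $\Phi_2\X'$, where $\Phi_1,\Phi_2$ have $k=\lceil t^2s^4\rceil$ rows of independent $N(0,1/k)$ entries.

We use the restricted isometry theorem of \cite{rauhut}: if $k\ge\kappa(r^3+r\max\{L,M,N\})$, then with probability at least $0.99$ we have $\|\Phi_1\Y\|\ge\|\Y\|/2$ for every $\Y$ whose three unfoldings have rank at most $r$. For large $t$, it applies with $r=2R$.

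Among tensors of models whose third factor has rank at most $R-1$, the decoder picks $\hat\T$ minimizing $\|\Phi_1(\X'-\hat\T)\|$ up to an additive $\eps$. The tensor $\T'$ is a candidate, and $\|\Phi_1\Z'\|=O(\eps)$ with probability at least $0.99$. Hence $\|\hat\T-\T'\|=O(\eps)$, and $\hat\T$ is a reference within $O(\eps)$ of $\X'$. Let $\hat x_j,\hat y,\hat\beta$ be the quantities of $\X'$ for this reference. Claim~\ref{c:reg} gives $\|\hat y\|=\|y'\|+O(\eps^2)\ge c\eps/s$ and $\|\hat\beta\|=\Delta(\X')+O(\eps s^2)$.

The decoder computes
\[
\tilde x_j=\hat\bP\bigl(\Phi_2^T\Phi_2(\X'-\hat\T)\bigr)[\hat\bH_j]=\hat x_j+f_j .
\]
By \eqref{e:amm} applied to $\Phi_2$, we have $\mathbb E\ip{f_j}{a}^2=O(\eps^2\|a\|^2/k)$ for each vector $a$ independent of $\Phi_2$. So with probability at least $0.99$, all $\|f_j\|^2$ are $O(\eps^2N/k)$ and all $\ip{f_i}{\hat x_j}$ are $O(\eps^2/\sqrt k)$. Both bounds are $O(\|\hat y\|^2/t)$. The coefficients $\tilde\beta_j=\ip{\tilde x_j}{\tilde x_0}/\|\tilde x_0\|^2$ therefore satisfy $\tilde\beta=\hat\beta+O((1+\|\hat\beta\|)/t)$. The decoder returns $\|\tilde\beta\|$.
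\end{proof}

\subsection{Tucker Compression}

Tucker compression depends on the data and so escapes Claim~\ref{c:main}. Its reliability depends on the shape of the core.

\begin{claim}\label{c:tucker}
For every $\delta>0$ there is a constant $t$ with the following property. If $\X'$ is a Tucker compression of $\X\in\cls$ with $L,M\ge R$ and $N\ge\min\{LM,K,ts^2\}$, then $\Delta(\X')$ is $\delta$-accurate. In particular, the size $R\times R\times\min\{R^2,K\}$ suffices.
\end{claim}

\begin{proof}
Let $\bP_1,\bP_2,\bP_3$ project onto the retained subspaces. Put $\Y=\X\times_1\bP_1\times_2\bP_2$, and identify $\X'$ with $\Y\times_3\bP_3$. A copy $\T$ within $\eps$ of $\X$ is a candidate approximation, so $\|\X'-\T\|\le2\eps$. The unfoldings of $\tensor S$ have full row rank, so $(\Id-\bP_i)\Q_i=O(\eps)$ for each $i$. Use $\T$ as the reference for both $\X$ and $\X'$.

Since $\bP_1\bH_j\bP_2=\bH_j+O(\eps)$, we have $\Y[\bH_j]=O(\eps)$ and $\bP\Y[\bH_j]=x_j+O(\eps^2)$. Put $r_j=(\Id-\bP_3)\Y[\bH_j]$. From $(\Id-\bP_3)(\Id-\bP)=O(\eps)$ we get $r_j=(\Id-\bP_3)x_j+O(\eps^2)$ and $\bP r_j=r_j+O(\eps^2)$. Thus $x_j'=\bP(\Y[\bH_j]-r_j)=\bP_3x_j+O(\eps^2)$, and
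\[
\ip{x_j'}{y'}=\ip{x_j}{y}-\ip{r_j}{r_0}+O(\eps^3)\qquad(j\ge0).
\]
By optimality, $\bP_3$ retains $N$ leading singular directions of the mode-3 unfolding of $\Y$. If $N\ge\min\{LM,K\}$, then every $r_j$ is zero. Otherwise $N\ge ts^2$. The unfolding is within $\eps$ of a matrix of rank $R-1$, so its $(N+1)$-th singular value is at most $\eps/\sqrt{N+2-R}$, and $\|r_j\|^2=O(\eps^2/(ts^2))$. In both cases the inner products change by $O((1/t+\eps s^2)\|y\|^2)$, and Claim~\ref{c:reg} completes the proof.
\end{proof}

\begin{claim}[Every curve occurs]\label{c:curve}
Let $I=J=K=n\ge R+1$.
\begin{itemize}
\item[(a)] For any real numbers $\chi_{R+1},\dots,\chi_n<100$, there are tensors arbitrarily close to a copy whose Tucker compression of size $m\times m\times m$ has CORCONDIA exactly $\chi_m$, for every $m=R+1,\dots,n$.
\item[(b)] If $R+1\le m\le\min\{n-1,cs^2\}$, then $\cls$ contains a high tensor and a low tensor with the same Tucker compressions of size $m\times m\times m$.
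\end{itemize}
\end{claim}

\begin{proof}
Let $\T$ be $\tensor S$ padded with zeros. Given numbers $p_k,q_k$ for $R\le k\le n$, put $\M_k=p_k\F_0+q_k\F_1$. These matrices are supported on the leading $R\times R$ block and are orthogonal to the frontal slices of $\T$. Let $\Gamma$ be their Gram matrix. Choose $d_R>\dots>d_n>0$ so that $\operatorname{diag}(d_k^2)-\Gamma$ is positive definite, and let $\Lambda$ be its lower triangular Cholesky factor.

The matrices $\Omega_R=e_{R+1}e_1^T$ and $\Omega_k=e_ke_k^T$ for $k>R$ are orthonormal and vanish on the leading $R\times R$ block. For small $\zeta>0$, define
\[
\X^{(m)}=\T+\zeta\sum_{k=R}^m\Bigl(\M_k+\sum_{l=R}^k\Lambda_{kl}\Omega_l\Bigr)\circ e_k,\qquad \X=\X^{(n)} .
\]
The added slices are orthogonal to each other and to those of $\T$. Their norms $\zeta d_k$ decrease strictly and lie below the nonzero mode-3 singular values of $\T$. By the Eckart--Young theorem, $\X^{(m)}$ is the unique best approximation of $\X$ with mode-3 rank at most $m$. For $m\ge R+1$ it is supported on the leading $m\times m\times m$ block, so it is also the unique best TUCKER3 approximation of that size. The $\Omega_l$ are orthogonal to every $\bH_j$. As in \eqref{e:pq}, the tensor $\X^{(m)}$ has
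\begin{equation}\label{e:curve}
\|y\|^2=\zeta^2\sum_{k=R}^mp_k^2,\qquad
\|\beta\|=\Bigl|\sum_{k=R}^mp_kq_k\Bigr|\Big/\sum_{k=R}^mp_k^2 .
\end{equation}

(a) The target values of $\Delta$ are $b_m^*=\sqrt{R(1-\chi_m/100)}>0$. Let $b$ range over a closed ball around $b^*$ inside the positive orthant. Take all $p_k=1$ and $q_R=0$, and define the other $q_k$ by $\sum_{k=R}^mq_k=(m-R+1)b_m$. Fix numbers $d_k$ that work on the whole ball. By Claims~\ref{c:posed} and~\ref{c:reg} and \eqref{e:curve}, the map $f(b)=(\Delta(\X^{(m)}))_{m>R}$ is continuous for small $\zeta$ and tends uniformly to the identity as $\zeta\to0$. So $b\mapsto b^*+b-f(b)$ maps the ball into itself. Brouwer's theorem gives a point with $f(b)=b^*$.

(b) By zero padding, we may take $n=m+1$. Put $p_R=p_{m+1}=1$ and $q_{m+1}=4\sqrt R$, and let all other $p_k,q_k$ vanish. Then $\|\Gamma\|=O(1)$, so the $d_k$ can be chosen in $[\kappa,2\kappa]$. Choose $\zeta$ so that $\|\X-\T\|=\eps$. It has order $\eps/\sqrt m$, and hence is at least $2\eps/s$. By \eqref{e:curve}, both $\X^{(m)}$ and $\X$ have $\|y\|\ge2\eps/s$, and their values of $\|\beta\|$ are $0$ and $2\sqrt R$. By Claim~\ref{c:reg}, both lie in $\cls$, the first is high, and the second is low. Both have $\X^{(m)}$ as their unique best approximation.
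\end{proof}

Several ideas above have precedents. Hiding a random direction under Gaussian noise is a standard route to sketching lower bounds \cite{liwoodruff}. Related bounds are known for regression and matrix products \cite{price,kacham}. Those bounds hold up to constant factors. Ours reaches the full dimension because the noise has no variance along $\nu$, which lets a single kernel vector carry the move. The exponent four comes from combining the squared condition number in least squares perturbation theory \cite{golub} with the inverse-square cost of estimating an inner product. The form of Claim~\ref{c:curve}(a) is borrowed from the prescribed convergence curves of \cite{greenbaum}.

\section{Worked Example}

We ran no experiments, but the mechanism can be checked by hand. Take $R=3$ and $\A_*=\B_*=\Id$, and let $\C_*$ have columns $e_1$, $e_2$ and $-e_1-e_2$. Then $\F_0=\Id/\sqrt3$ and $\F_1=e_1e_2^T$. For $b\in\{0,1\}$, append to $\tensor S$ the two frontal slices
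\[
\frac{\eps}{2}\F_1+\frac{b\,\eps}{2500}\F_0\qquad\text{and}\qquad\frac{\eps}{100}\F_0 .
\]
By \eqref{e:pq}, $\|\beta\|$ is $0$ for $b=0$ and $625/313$ for $b=1$. As $\eps\to0$, CORCONDIA therefore tends to $100$ for one tensor and to about $-33$ for the other. The two tensors differ by less than a thousandth of the noise.

Table~\ref{t:sizes} collects the general results. Its separation between cubic Tucker compression and random modewise compression agrees with the order observed in \cite{source}. Our bounds concern the worst case, however, and make no assertion about the data used there.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Compression & Size & Claims\\
\midrule
Any sketch, $s\ge\kappa n^2$ & exactly $n^3$ & \ref{c:main}\\
Any sketch & $\Theta(\min\{s^4,n^3\})$ & \ref{c:sizes}, \ref{c:upper}\\
Modewise sketch & $L,M=\Theta(\min\{s^4,n\})$, $N=\Theta(\min\{s^2,n\})$ & \ref{c:sizes}, \ref{c:upper}\\
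Tucker, cubic core & side $\Theta(\min\{s^2,n\})$ & \ref{c:tucker}, \ref{c:curve}\\
Tucker, free shape & at most $R\times R\times R^2$ & \ref{c:tucker}\\
\bottomrule
\end{tabular}
\caption{Sizes needed to decide $\cls$ for $n\times n\times n$ tensors, with $s\ge\kappa$ and $\eps s^2\le c$.}
\label{t:sizes}
\end{table}

\section{Conclusion}

Closeness to an exact PARAFAC model, even a unique and stable one, does not make CORCONDIA safe under random compression. In the worst case every linear measurement is needed. Near a linear dependency, the cost is governed by the ratio of the noise to the least singular value of the affected factor, and we have determined this cost up to constants. A Tucker core whose affected mode is long enough to hold the product of the other two avoids the cost. We have not tracked the dependence on $R$, and our upper bounds cover one dependency under the small-noise condition \eqref{e:small}. Extending them to several dependencies or to larger noise remains open.

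\end{document}
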